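\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\def\K{\mathbb{K}}
\def\R{\mathbb{R}}
\def\Z{\mathbf{Z}}
\def\g{\boldsymbol{g}}
\def\TH{\boldsymbol{\Theta}}
\def\th{\boldsymbol{\theta}}
\def\la{\boldsymbol{\lambda}}
\def\LA{\boldsymbol{\Lambda}}
\def\bxi{\boldsymbol{\xi}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Exact Penalty Threshold for Federated Reinforcement Learning via Inexact ADMM with a Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PASM is a federated reinforcement learning algorithm proposed by Xu, Zhou, and Li for resource allocation in vehicle-to-everything (V2X) networks. It combines the inexact alternating direction method of multipliers (ADMM) with an adaptive step size. Its convergence is known for $l$-smooth potentials with small gradients, a penalty $\rho\geq10l$, and an offset $\epsilon\in(0.5,1)$, whereas it is run with $\epsilon=0.01$. In this paper, we remove the gradient bound and determine which penalties guarantee convergence. With a common proximal weight $r\in(0,l]$, any $\epsilon\in(0,1]$, and any moving average constant, the aggregated policy gradient vanishes on every $l$-smooth potential that is bounded from above if and only if $\rho\geq\max\{l+l/(2\epsilon)-2r,\,l/(4\epsilon)\}$. For unequal weights, we find the exact threshold when $\epsilon\leq0.05$, and the best weight-independent threshold, $l+l/(2\epsilon)$, for every $\epsilon>0$. The smallest gradient norm in $J$ rounds is $o(J^{-1/2})$ above these thresholds and $o(J^{-1/3})$ at them.
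\end{abstract}

\section{Introduction}
Federated reinforcement learning (FRL) lets several agents train one policy while keeping their experience private. It is well suited to V2X networks, where each link must choose a sub-channel and a power level from local observations. For this task, Xu, Zhou, and Li \cite{xu} proposed PASM, a policy gradient (PG) method built on inexact ADMM. Its server divides the averaged Lagrange multiplier by $\sqrt{\mathbf v}+\epsilon$, where $\mathbf v$ is a moving average of the squared multipliers.

The main theorem of \cite{xu} treats exact PGs and a potential with an $l$-Lipschitz gradient. It states that the augmented Lagrange function decreases to a limit, the updating gaps tend to zero, and the aggregated PG vanishes. It requires $\rho\geq10l$, $\epsilon\in(0.5,1)$, and PG entries bounded by $1-\epsilon$. These conditions confine $\sqrt{\mathbf v}+\epsilon$ to $(0.5,1]$, so the step size can vary by less than a factor of two. They also exclude the value $\epsilon=0.01$ used in the simulations of \cite{xu}. It is therefore natural to ask for which parameters PASM converges.

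\subsection{Related works}
The convergence of non-convex consensus ADMM with a large penalty was established in \cite{hong}, and tight parameter ranges for ADMM with exactly solved subproblems were given in \cite{themelis}. Inexact versions for federated learning include \cite{zhou1,zhou2,inertial}. A second-moment preconditioner is allowed in PISA \cite{pisa}, whose analysis needs no gradient bound. However, PISA preconditions the local subproblems and increases its penalties geometrically, so its theory does not apply to PASM.

Another line of work studies adaptive methods with exact gradients. Sufficient conditions for RMSProp and Adam on non-convex functions with bounded gradients appear in \cite{de}. Local convergence, limit cycles, and bounds on the iterates of Adam are studied in \cite{bock1}, \cite{bock2}, and \cite{dereich}, respectively. The closest sharp result that we know concerns RMSProp. It is globally stable on strongly convex $l$-smooth functions for learning rates below $2\epsilon/l$ \cite{dimitrieski}. The endpoint can be included, and the bound cannot be increased \cite{loh}. RMSProp has one agent and no momentum, so every step in this range decreases the objective. In PASM, the multipliers act as momentum, the objective need not decrease, and the second moment also depends on the disagreement among the agents.

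Our proofs use the two-point inequality for smooth functions from \cite{taylor} and the storage function viewpoint of \cite{hu}. Cycles were used to disprove convergence of the heavy-ball method in \cite{lessard,goujaud}, and were compared with certificates based on consecutive iterates in \cite{pasechnyuk}. The momentum methods in these works have no second moment.

\subsection{Contribution}
We analyze PASM with its updates unchanged and obtain three results.
\begin{itemize}
\item We prove convergence without any gradient bound whenever $\rho\geq l+l/(2\epsilon)$. This holds for every $\epsilon>0$, every moving average constant $\beta\in[0,1)$, and all proximal weights $r_k\in(0,l]$. No smaller penalty works for all weights. For $\epsilon\in(0.5,1)$, it replaces $10l$ by less than $2l$.
\item We give a necessary and sufficient condition for convergence on all smooth potentials that are bounded from above. If the weights are equal and $\epsilon\leq1$, or if they are arbitrary and $\epsilon\leq0.05$, the condition is
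\begin{equation}\label{region}
\rho\geq\frac{l}{4\epsilon}\qquad\text{and}\qquad \Big(l+\frac{l}{2\epsilon}\Big)^2\,\frac1K\sum_{k=1}^K\frac{1}{(\rho+2r_k)^2}\leq1 .
\end{equation}
It does not depend on $\beta$. The main new step is to show that the variation of the second moment can be absorbed without any increase of the penalty.
\item We derive convergence rates, including an explicit bound that is independent of $\beta$, the dimension, and the number of agents. Strictly above the threshold, convergence also holds for sampled PGs with square-summable errors.
\end{itemize}

\subsection{Organization}
Section \ref{sec:model} recalls the problem and the algorithm. Section \ref{sec:conv} establishes convergence, and Section \ref{sec:sharp} shows that the threshold is exact. Section \ref{sec:concl} concludes the paper. The proofs are in the appendices.

\section{System model and problem formulation}\label{sec:model}
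Agent $k\in\K:=\{1,\ldots,K\}$ has policy parameters $\th_k\in\R^n$. The agents play a Markov potential game with potential $\phi(\TH)$, where $\TH=(\th_1,\ldots,\th_K)$. The FRL problem of \cite{xu} is to maximize $\phi(\TH)$ subject to $\th_k=\th_c$ for all $k\in\K$. With multipliers $\LA=(\la_1,\ldots,\la_K)$, its augmented Lagrange function is
\[
L(\TH,\LA,\th_c):=-\phi(\TH)+\sum_{k\in\K}\Big(\la_k^\top(\th_k-\th_c)+\frac\rho2\|\th_k-\th_c\|^2\Big).
\]
We write $\av{z_k}:=\frac1K\sum_{k\in\K}z_k$ for an average over the agents. Let $\TH_c^j:=(\th_c^j,\ldots,\th_c^j)$ and $\g_k^j:=-\nabla_{\th_k}\phi(\TH_c^j)$. Starting from $\th_c^0=\la_k^0=\mathbf v^0=\mathbf0$, PASM performs
\begin{equation}\label{pasm}
\begin{aligned}
\th_k^{j+1}&=\th_c^j-(\la_k^j+\g_k^j)/(\rho+r_k),\\
\la_k^{j+1}&=\la_k^j+\rho(\th_k^{j+1}-\th_c^j),\\
\mathbf v^{j+1}&=\beta\mathbf v^j+(1-\beta)\av{\la_k^{j+1}\odot\la_k^{j+1}},\\
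\th_c^{j+1}&=\av{\th_k^{j+1}}+\frac{1}{\rho(\sqrt{\mathbf v^{j+1}}+\epsilon)}\odot\av{\la_k^{j+1}},
\end{aligned}
\end{equation}
where the product $\odot$, the root, and the division are entrywise. Throughout, $\rho>0$, $\epsilon>0$, $\beta\in[0,1)$, and $r_k\in(0,l]$. We put $\Z^j:=(\TH^j,\LA^j,\th_c^{j-1})$. Only the following properties of the game are used.

\begin{assumption}\label{ass}
1) $\nabla\phi$ is $l$-Lipschitz continuous in the Euclidean norm, and 2) $\sup\phi<\infty$.
\end{assumption}

The second condition is written in \cite{xu} as a lower bound on $\phi$. The proof there uses a lower bound on $-\phi$, which is the condition above. We denote $f_j:=(\sup\phi-\phi(\TH_c^j))/K\geq0$.

\section{Convergence of PASM}\label{sec:conv}
Let $s_k:=\rho+r_k$ and $\kappa_k:=\rho+2r_k$, and define
\[
\kappa:=\av{\kappa_k^{-2}}^{-1/2},\qquad \bar\rho:=l+\frac{l}{2\epsilon},\qquad
\rho^*:=\min\Big\{\rho\geq\frac{l}{4\epsilon}:\ \kappa\geq\bar\rho\Big\}.
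\]
Since $\kappa$ increases with $\rho$, condition \eqref{region} is equivalent to $\rho\geq\rho^*$. We always have $\bar\rho-2\max_kr_k\leq\rho^*<\bar\rho$. If all weights equal $r$, then $\rho^*=\max\{\bar\rho-2r,\,l/(4\epsilon)\}$. We consider three cases.
\begin{itemize}
\item Case I: $\rho\geq\bar\rho$.
\item Case II: $\rho\geq\rho^*$, $r_1=\cdots=r_K$, and $\epsilon\leq1$.
\item Case III: $\rho\geq\rho^*$ and $\epsilon\leq1/20$.
\end{itemize}
A case holds \emph{strictly} if its inequality on $\rho$ is strict.

\subsection{Multipliers as momentum}
Replace $\th_k,\th_c,\rho,r_k$, and $\phi(\cdot)$ by $l\th_k,l\th_c,\rho/l,r_k/l$, and $l\phi(\cdot/l)$. This preserves \eqref{pasm} and leaves $\g_k^j,\la_k^j,\mathbf v^j$, and $\epsilon$ unchanged. Hence we take $l=1$ in this subsection, the next one, and all proofs.

Fix one coordinate. Let $g_{k,j}$, $p_{k,j}$, and $\nu_j$ be that coordinate of $\g_k^j$, $-\la_k^j/\rho$, and $\sqrt{\mathbf v^j}$. The index $k$ always refers to an agent, and $i,j,m$ to rounds. Define
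\begin{gather*}
a_{k,j}:=p_{k,j}-p_{k,j-1},\qquad p_j:=\av{p_{k,j}},\qquad a_j:=\av{a_{k,j}},\qquad N_j:=\av{a_{k,j}^2},\\
D_j:=1/(\nu_j+\epsilon),\qquad w_j:=D_jp_j,\qquad t_j:=a_j+w_j\ \ (j\geq1),\qquad t_0:=0.
\end{gather*}
By \eqref{pasm}, the chosen coordinates of $\th_c^{j-1}-\th_k^j$ and $\th_c^{j-1}-\th_c^j$ are $a_{k,j}$ and $t_j$. Moreover, for $j\geq1$,
\begin{equation}\label{rec}
g_{k,j-1}=\rho p_{k,j}+r_ka_{k,j}=\rho p_{k,j-1}+s_ka_{k,j},\qquad
\nu_j^2=\beta\nu_{j-1}^2+(1-\beta)\rho^2\av{p_{k,j}^2}.
\end{equation}
With $\alpha_k:=r_k/s_k$, it follows that
\begin{equation}\label{ema}
\rho p_{k,j}=(1-\alpha_k)\sum_{i=0}^{j-1}\alpha_k^i\,g_{k,j-1-i},\qquad \rho\sqrt{1-\beta}\,|p_j|\leq\nu_j,\qquad |w_j|\leq\frac1{\rho\sqrt{1-\beta}}.
\end{equation}
Set $d:=2(\rho-1)$ in Case I, and $d:=\min\{4\rho,2(\kappa-1)\}$ in Cases II and III. Then $d\geq1/\epsilon\geq D_j$, and
\begin{equation}\label{chi}
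\chi_j:=1-D_j/d\geq\max\{\chi_*,\ \nu_jD_j\},\qquad\text{where }\chi_*:=1-1/(\epsilon d)\geq0.
\end{equation}
If the case holds strictly, then $\chi_*>0$. For any sequence $U_j$ we write $\triangle[U_j]:=U_{j+1}-U_j$, and we put $[z]_+:=\max\{z,0\}$.

\subsection{Second moment}
A change of the step size $D_j$ produces error terms of the form $p_i^2(D_i-D_m)$ with $|i-m|=1$. At the threshold there is no spare penalty to pay for them. The only slack comes from $D_j$ being smaller than $d$, and is measured by $\chi_j$. The next lemma, proved in Appendix \ref{app:a}, bounds the errors in terms of this slack.

\begin{lemma}\label{lem:moment}
Let $\vartheta\in[1/2,1]$ and $\Gamma\in[0,5d/4]$. Put $\tilde\chi_j:=\vartheta\chi_{j-1}+(1-\vartheta)\chi_j$ and
\[
H_{i,m}:=\big[\Gamma(D_i-D_m)-0.99\,d\chi_iD_i\big]_+ .
\]
For arbitrary inputs $g_{k,j}$, there is a sequence $Y_j\geq0$, which tends to zero if $N_j\to0$, such that for all $j\geq1$,
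\[
\vartheta p_j^2H_{j,j-1}+(1-\vartheta)p_{j-1}^2H_{j-1,j}+\triangle[Y_j]\leq\Gamma^2\min\Big\{\frac{3\tilde\chi_j}{10},\frac3{80}\Big\}N_j .
\]
\end{lemma}

Smoothness bounds $4(f_{j-1}-f_j)$ from below by the sum over all coordinates of
\[
Q_j:=2t_j\av{g_{k,j-1}+g_{k,j}}-t_j^2+\av{(g_{k,j}-g_{k,j-1})^2}.
\]
A single $Q_j$ may be negative. Using Lemma \ref{lem:moment}, we show in Appendix \ref{app:b} that it is non-negative up to a telescoping term.

\begin{lemma}\label{lem:diss}
In each of Cases I--III there is $c_0>0$, depending only on the parameters, with the following property. For arbitrary inputs $g_{k,j}$, there is a sequence $S_j$ such that
\[
Q_j\geq\triangle[S_j]+c_0\big(\chi_jD_jp_j^2+\chi_*t_j^2\big),\qquad j\geq1.
\]
This sequence is bounded from below, and it tends to zero if $p_j\to0$ and $N_j\to0$.
\end{lemma}

\subsection{Convergence analysis}
We now state the main result for general $l$.

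\begin{theorem}\label{thm:conv}
Suppose that Assumption \ref{ass} and one of Cases I--III hold. Let $q=2$ if the case holds strictly, and $q=3$ otherwise. Then the following statements are true.
\begin{enumerate}
\item[1)] $\{\LA^j\}$ is bounded, and $\{L(\Z^j)\}$ and $\{-\phi(\TH_c^j)\}$ converge to the same limit.
\item[2)] $\sum_j\|\Z^{j+1}-\Z^j\|^q<\infty$.
\item[3)] $\sum_j\|\sum_k\g_k^j\|^q<\infty$. Hence $\sum_k\g_k^j\to\mathbf0$ and $\min_{j\leq J}\|\sum_k\g_k^j\|=o(J^{-1/q})$.
\item[4)] If the case holds strictly, then 1)--3) remain true when \eqref{pasm} uses $\g_k^j+\bxi_k^j$ in place of $\g_k^j$, where $\sum_j\sum_k\|\bxi_k^j\|^2<\infty$.
\item[5)] If $\rho>\bar\rho$ and the PGs are exact, then
\[
\sum_{j=0}^\infty\Big\|\frac1K\sum_{k\in\K}\g_k^j\Big\|^2\leq103\,\frac{\rho(\rho-l)}{\rho-\bar\rho}\,f_0\big(\epsilon+\sqrt{6lf_0}\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:c}. Part 4) applies almost surely if round $j$ averages $M_j$ independent unbiased PG estimates of bounded variance and $\sum_j1/M_j<\infty$, because the sum of the squared errors then has a finite mean.

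Under its stronger conditions, \cite{xu} also states that $L(\Z^j)$ is non-increasing. This property does not extend to our range. For $K=n=l=1$, $\phi(\theta)=-(\theta+c)^2/2$, $\epsilon=1/2$, and $\rho=2$, two steps of \eqref{pasm} give $L(\Z^1)/c^2\to7/8$ and $L(\Z^2)/c^2\to31/32$ as $c,r_1\to0$. Our proof therefore uses a different merit function, built from $f_j$ and $S_j$.

\section{Sharpness of the threshold}\label{sec:sharp}
The next theorem, proved in Appendix \ref{app:d}, shows that \eqref{region} is always necessary. Its examples use the zero initialization of PASM. Their gradients can be made arbitrarily small, so a gradient bound would not lower the threshold.

\begin{theorem}\label{thm:sharp}
Let $n\geq2$, and let $K,\epsilon,\beta$, and $r_k\in(0,l]$ be arbitrary.
\begin{enumerate}
\item[1)] If $0<\rho<\rho^*$, there is a bounded $\phi$ with an $l$-Lipschitz gradient such that $\inf_j\|\sum_k\g_k^j\|>0$. One can make $\sup\|\nabla\phi\|$ arbitrarily small.
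\item[2)] If $\rho=l/(4\epsilon)$, then for every $J\geq1$ there is a $\phi$ satisfying Assumption \ref{ass}, with $f_0$ bounded independently of $J$, such that $\|\langle\g_k^j\rangle\|=J^{-1/3}$ for all $j\leq J$.
\end{enumerate}
\end{theorem}

The two inequalities in \eqref{region} exclude different failures. If the first is violated, the iterates can drift forever while seeing the same non-zero gradient. If the second is violated, a coordinate can oscillate with period two. Part 2) shows that, when $\rho=\rho^*=l/(4\epsilon)$, no rate that is uniform over potentials with bounded $f_0$ is faster than $J^{-1/3}$.

Together, Theorems \ref{thm:conv} and \ref{thm:sharp} show that $\rho^*$ is the exact threshold for equal weights with $\epsilon\leq1$, and for arbitrary weights with $\epsilon\leq1/20$. Since $\rho^*\to\bar\rho$ as all $r_k\to0$, they also show that, for every $\epsilon>0$, convergence is guaranteed for all admissible weights if and only if $\rho\geq\bar\rho$.

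For example, if $r_k=l$ and $\epsilon\in(0.5,1)$, then $\rho^*=l/(4\epsilon)$, which is less than one twentieth of $10l$. For the V2X setting $\epsilon=0.01$ of \cite{xu}, we have $49l\leq\rho^*<51l$. There, $\rho=10l$ can fail and $\rho=51l$ always suffices under Assumption \ref{ass}.

\section{Conclusion}\label{sec:concl}
We determined the penalties for which PASM converges on all smooth potentials bounded from above, for equal proximal weights with $\epsilon\leq1$ and for arbitrary weights with $\epsilon\leq0.05$. No gradient bound is needed, and the answer is independent of $\beta$. For the remaining parameters, our necessary and sufficient penalties differ by at most $2\max_kr_k$. Closing this gap, and treating a single sampled trajectory per round, are left open.

\appendices
\section{Proof of Lemma \ref{lem:moment}}\label{app:a}
\begin{proof}
Let $\omega_j:=\min\{\chi_j,1/4\}$, which is a non-decreasing function of $\nu_j$. By \eqref{chi},
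\[
\nu_jD_j^2\leq d\chi_j(1-\chi_j)\leq d\omega_j.
\]
Let $u_j:=\rho\langle p_{k,j}^2\rangle^{1/2}$. Then $|u_j-u_{j-1}|\leq\rho\sqrt{N_j}$, and $\nu_j$ is the Euclidean norm of $(\sqrt\beta\,\nu_{j-1},\sqrt{1-\beta}\,u_j)$.

1) Suppose $H_{i,m}>0$. Then $D_i>D_m$. From $D_i-D_m=(\nu_m-\nu_i)D_iD_m$ and \eqref{chi}, we get
\[
0<H_{i,m}\leq D_i\big[\Gamma(\nu_m-\nu_i)D_m-0.99\,d\nu_iD_i\big].
\]
As $\Gamma\leq5d/4$, this forces $\nu_m>1.792\,\nu_i$, and so $\nu_i\leq0.56\,\nu_m$. For $\tau\in\{1,\sqrt2\}$, maximizing a quadratic in $\nu_iD_i$ gives
\begin{align}
\nu_i^2H_{i,m}&\leq\nu_i(\nu_iD_i)\Big[\Gamma(\nu_m-\tau\nu_i)D_m-\big(0.99d-(\tau-1)\Gamma\big)\nu_iD_i\Big]\nonumber\\
&\leq\frac{0.56\,\Gamma^2\nu_mD_m^2(\nu_m-\tau\nu_i)^2}{4d\,(0.99-1.25(\tau-1))}
\leq0.15\,\tau^2\Gamma^2\omega_m(\nu_m-\tau\nu_i)^2.\label{scalar}
\end{align}
For $j\geq1$, define $\delta_j:=[\nu_{j-1}-\nu_j]_+$ and $y_j:=\omega_{j-1}\delta_j^2/\rho^2$. With $y_0:=0$, put
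\[
Y_j:=0.15\,\vartheta\Gamma^2\frac{\beta}{1-\beta}\,y_{j-1}.
\]

2) Suppose $\nu_j<\nu_{j-1}$. Then $j\geq2$, $H_{j-1,j}=0$, and $\rho|p_j|\leq u_j\leq\nu_j$. Thus \eqref{scalar} with $\tau=1$ gives $p_j^2H_{j,j-1}\leq0.15\,\Gamma^2y_j$. Since $\nu_{j-2}\leq\nu_{j-1}+\delta_{j-1}$ and $u_{j-1}\leq u_j+\rho\sqrt{N_j}$, the triangle inequality in $\R^2$ yields
\[
\delta_j^2\leq\beta\delta_{j-1}^2+(1-\beta)\rho^2N_j.
\]
If $\delta_{j-1}>0$, then $\omega_{j-1}\leq\omega_{j-2}$. Hence
\begin{equation}\label{yrec}
y_j\leq\beta y_{j-1}+(1-\beta)\omega_{j-1}N_j.
\end{equation}
The left-hand side in the lemma is therefore at most
\[
0.15\,\vartheta\Gamma^2\,\frac{y_j-\beta y_{j-1}}{1-\beta}\leq0.15\,\vartheta\Gamma^2\omega_{j-1}N_j.
\]

3) Suppose $\nu_j\geq\nu_{j-1}$. Then $H_{j,j-1}=0$, $y_j=0$, and $\triangle[Y_j]\leq0$. From $(1-\beta)u_{j-1}^2\leq\nu_{j-1}^2$ and the triangle inequality,
\[
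\nu_j\leq\sqrt2\,\nu_{j-1}+\rho\sqrt{(1-\beta)N_j}.
\]
If $H_{j-1,j}>0$, then $\nu_j>\sqrt2\,\nu_{j-1}$ by step 1). In that case, \eqref{ema} and \eqref{scalar} with $\tau=\sqrt2$ give
\[
p_{j-1}^2H_{j-1,j}\leq\frac{\nu_{j-1}^2H_{j-1,j}}{(1-\beta)\rho^2}\leq0.3\,\Gamma^2\omega_jN_j.
\]
So the left-hand side in the lemma is at most $0.3(1-\vartheta)\Gamma^2\omega_jN_j$.

4) Since $\vartheta\in[1/2,1]$, the bounds in steps 2) and 3) are both at most $\Gamma^2\min\{0.3\tilde\chi_j,3/80\}N_j$. Finally, \eqref{yrec} holds for all $j\geq1$, so $N_j\to0$ implies $Y_j\to0$.
\end{proof}

\section{Proof of Lemma \ref{lem:diss}}\label{app:b}
We abbreviate $p:=p_j$, $w:=w_j$, $t:=t_j$, $a_k:=a_{k,j}$, $b_k:=a_{k,j+1}$, $a:=\av{a_k}$, and $b:=\av{b_k}$. By \eqref{rec},
\begin{equation}\label{Q}
Q_j=4\rho pt-t^2+2t\av{r_ka_k+s_kb_k}+\av{(s_kb_k-r_ka_k)^2}.
\end{equation}
We also use
\begin{equation}\label{pt}
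4\rho pt=\triangle[2\rho p_{j-1}^2]+2\rho a^2+4\rho pw,\qquad \chi_*w^2\leq d\chi_jD_jp^2.
\end{equation}

\begin{proof}
1) We first treat Case I, where $\rho=1+d/2$. With $z_k:=(s_k-1)b_k+(r_k-1)a_k$, direct expansion gives
\[
(s_kb_k-r_ka_k)^2=z_k^2+\rho(b_k^2-a_k^2)+r_ks_k(a_k-b_k)^2+(s_k-1)(1-r_k)(a_k+b_k)^2.
\]
The last two terms are non-negative. Since $r_ka_k+s_kb_k=z_k+a_k+b_k$ and $z_k^2+2tz_k\geq-t^2$, we obtain
\[
Q_j\geq4\rho pt-2t^2+2t(a+b)+\triangle[\rho N_j].
\]
Put $y:=\rho a-t=da/2-w$ and $T:=t_j+t_{j-1}$. Then
\begin{gather*}
pw=w^2/d+\chi_jD_jp^2,\qquad 2\rho a^2+4\rho w^2/d-2t^2=4y^2/d,\\
2t(a+b)=2aT+\triangle[2t_{j-1}a_j],\qquad 2\rho aT=2yT+T^2+\triangle[t_{j-1}^2]\geq-y^2+\triangle[t_{j-1}^2].
\end{gather*}
These relations, \eqref{pt}, and $1/\rho\leq2/d$ yield
\begin{equation}\label{caseI}
Q_j\geq\triangle[S_j]+4\rho\chi_jD_jp^2+\frac2dy^2,\qquad S_j:=2\rho p_{j-1}^2+\frac1\rho\av{(\rho a_{k,j}+t_{j-1})^2}\geq0.
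\end{equation}
As $t=2y/d+(1+2/d)w$, the inequality in \eqref{pt} completes Case I.

2) In the rest of the proof we treat Cases II and III. Define $h_k:=\kappa^2/\kappa_k^2$, so that $\av{h_k}=1$, and
\[
r:=\av{h_kr_k},\qquad s:=\rho+r,\qquad\vartheta:=\frac{s}{\rho+1},\qquad\gamma:=1+\frac d2-\rho,\qquad\mu:=d+\frac{d^2}4.
\]
The definition of $d$ gives $\rho\geq d/4$, $\kappa^2-1\geq\mu$, and $\gamma=\min\{1+\rho,\kappa-\rho\}\in[0,2]$. We measure the disagreement among the agents by
\[
\tilde a_{k,j}:=a_{k,j}-h_ka_j,\qquad A_j^2:=\av{\tilde a_{k,j}^2},\qquad C_j:=\av{r_k\tilde a_{k,j}},
\]
and write $\tilde a_k:=\tilde a_{k,j}$ and $\tilde b_k:=\tilde a_{k,j+1}$. These two families have mean zero, and $\kappa_k^2h_k=\kappa^2$. Hence
\begin{align*}
(s_kb_k-r_ka_k)^2&=\tfrac14\kappa_k^2(b_k-a_k)^2+\tfrac14\rho^2(a_k+b_k)^2+\tfrac12\rho\kappa_k(b_k^2-a_k^2),\\
\av{\kappa_k^2(b_k-a_k)^2}&=\kappa^2(b-a)^2+\av{\kappa_k^2(\tilde b_k-\tilde a_k)^2},\\
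\av{(a_k+b_k)^2}&=(a+b)^2+\av{\big((h_k-1)(a+b)+\tilde a_k+\tilde b_k\big)^2},\\
\av{r_ka_k+s_kb_k}&=ra+sb+C_j+C_{j+1}.
\end{align*}
Let $\pi:=s-(\kappa^2-\rho^2)/4=\av{h_ks_k(1-r_k)}\geq\rho(1-r)\geq0$. Then
\[
(2s-1)a^2+2sab+\tfrac14\kappa^2(b-a)^2+\tfrac14\rho^2(a+b)^2=(\kappa^2-1)a^2+\pi(a+b)^2+(\tfrac12\kappa^2-s)(b^2-a^2).
\]
Substituting these identities and \eqref{pt} into \eqref{Q}, we get
\begin{equation}\label{split}
Q_j=(\kappa^2-1)a^2+W_j+X_j+\triangle[U_j],
\end{equation}
where
\begin{align*}
W_j&:=w\big(4\rho p-w-2(1-r)a+2sb\big),\\
X_j&:=\tfrac14\av{\kappa_k^2(\tilde b_k-\tilde a_k)^2}+\tfrac14\rho^2\av{\big((h_k-1)(a+b)+\tilde a_k+\tilde b_k\big)^2}+2t(C_j+C_{j+1})+\pi(a+b)^2,\\
U_j&:=2\rho p_{j-1}^2+\tfrac12\rho\av{\kappa_ka_{k,j}^2}+(\tfrac12\kappa^2-s)a_j^2.
\end{align*}

3) We next rewrite $W_j$. Define
\begin{gather*}
B_{m,i}:=w_m\big((4\rho-D_m)p_m+2(\rho+1)(p_i-p_m)\big),\\
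R_{i,m}:=p_i^2\big(d\chi_iD_i-\gamma(D_i-D_m)\big),\qquad P_i:=w_i(d-D_i-\gamma)p_i.
\end{gather*}
Since $1-\vartheta=(1-r)/(\rho+1)$, we have
\[
W_j=\vartheta B_{j,j+1}+(1-\vartheta)B_{j,j-1}=\vartheta B_{j-1,j}+(1-\vartheta)B_{j,j-1}+\triangle[\vartheta B_{j-1,j}].
\]
Comparing the coefficients of $p_i^2$, $p_ip_m$, and $p_m^2$ shows that
\[
B_{m,i}=D_m\Big[\Big(\rho-\frac d4\Big)(p_i+p_m)^2-\Big(1+\frac d4\Big)(p_i-p_m)^2\Big]+R_{i,m}+P_m-P_i.
\]
Now $(1+d/4)D_m=\mu(1-\chi_m)$, $\kappa^2-1\geq\mu$, and $\rho\geq d/4$. Therefore,
\begin{equation}\label{W}
\begin{aligned}
(\kappa^2-1)a^2+W_j\geq{}&\mu\tilde\chi_ja^2+\vartheta(\rho-d/4)D_{j-1}(p_j+p_{j-1})^2+\vartheta R_{j,j-1}+(1-\vartheta)R_{j-1,j}\\
&+\triangle[\vartheta B_{j-1,j}+(1-2\vartheta)P_{j-1}].
\end{aligned}
\end{equation}

4) In Case II, we have $h_k=1$ and $C_j=0$. Also $\vartheta\geq1/2$, because $2s-(\rho+1)=\kappa-1>0$. Since $\kappa_k\geq\rho$,
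\begin{equation}\label{XII}
X_j\geq\tfrac12\rho^2(A_j^2+A_{j+1}^2)=\rho^2A_j^2+\triangle[U_j'],\qquad U_j':=\tfrac12\rho^2A_j^2.
\end{equation}

5) In Case III, we have $\rho\geq\kappa-2\geq9$. Hence $20\leq d=2(\kappa-1)\leq2\rho+2$, $\vartheta\geq0.9$, and $\vartheta(\rho-d/4)\geq1$. Jensen's inequality gives $\kappa^2=\av{h_k\kappa_k^2}\geq(\rho+2r)^2$, so $\gamma=\kappa-\rho\geq2r$. Since $(11/9)^2\leq3/2$, the function $z\mapsto\kappa^2/(\rho+2z)^2$ on $[0,1]$ takes values in $[2/3,3/2]$ and is $(6/\rho)$-Lipschitz. Let $V:=\av{r_k^2}-\av{r_k}^2\leq1/4$. Then
\[
V\leq\tfrac32\av{h_k(r_k-r)^2}\leq\tfrac32r(1-r),\qquad \av{(h_k-1)^2}\leq36V/\rho^2,\qquad C_j^2\leq VA_j^2.
\]
In particular, $\pi\geq6V$ and $V\leq3\gamma/4\leq\vartheta\gamma$. We apply $(z+z')^2\geq z'^2/3-z^2/2$ to the second term of $X_j$, and $\kappa_k^2\geq\rho^2/3$ to the first. This gives
\[
X_j\geq\tfrac16\rho^2(A_j^2+A_{j+1}^2)+(\pi-4.5V)(a+b)^2+2t(C_j+C_{j+1}).
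\]
The last term equals
\[
2C_{j+1}(a+b)+2C_jD_{j-1}(p_j+p_{j-1})+2C_j(D_j-D_{j-1})p+\triangle[2C_j(w_{j-1}-a_j)].
\]
Its first three parts satisfy
\begin{align*}
2|C_{j+1}(a+b)|&\leq V(a+b)^2+A_{j+1}^2,\\
2|C_jD_{j-1}(p_j+p_{j-1})|&\leq D_{j-1}(p_j+p_{j-1})^2+dA_j^2/4,\\
2|C_j(D_j-D_{j-1})p|&\leq V|D_j-D_{j-1}|p^2+dA_j^2.
\end{align*}
For $\rho\geq9$, we have $\rho^2/3-1-5d/4\geq\rho^2/3-1-5(\rho+1)/2\geq1$. Hence
\begin{equation}\label{XIII}
X_j\geq A_j^2-D_{j-1}(p_j+p_{j-1})^2-\vartheta\gamma|D_j-D_{j-1}|p^2+\triangle[U_j'],
\end{equation}
where now $U_j':=(\rho^2/6-1)A_j^2+2C_j(w_{j-1}-a_j)$.

6) Let $(\Gamma,\sigma):=(\gamma,\rho^2)$ in Case II, and $(\Gamma,\sigma):=(2\gamma,1)$ in Case III. Combining \eqref{split} and \eqref{W} with \eqref{XII} or \eqref{XIII}, we obtain
\[
Q_j\geq\mu\tilde\chi_ja^2+\sigma A_j^2+0.01\,\vartheta d\chi_jD_jp^2-\vartheta p_j^2H_{j,j-1}-(1-\vartheta)p_{j-1}^2H_{j-1,j}+\triangle[S_j'],
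\]
where $S_j':=U_j+U_j'+\vartheta B_{j-1,j}+(1-2\vartheta)P_{j-1}$. We now apply Lemma \ref{lem:moment}.

In Case II, $d\geq1$ and $\rho\geq d/4$ give $\Gamma\leq1+d/4\leq5d/4\leq5\rho$. Thus $\Gamma^2\leq\min\{5\mu/4,25\rho^2\}$. As $N_j=a^2+A_j^2$, the right-hand side in Lemma \ref{lem:moment} is at most $\frac38\mu\tilde\chi_ja^2+\frac{15}{16}\rho^2A_j^2$.

In Case III, $\Gamma\leq4\leq5d/4$ and $\mu\geq120$. Also $N_j\leq3\av{h_k^2}a^2+\frac32A_j^2\leq\frac92a^2+\frac32A_j^2$. So the right-hand side in Lemma \ref{lem:moment} is at most $21.6\,\tilde\chi_ja^2+0.9A_j^2$.

In both cases, with $S_j:=S_j'+Y_j$,
\[
Q_j\geq\triangle[S_j]+\tfrac12\mu\tilde\chi_ja^2+0.005\,d\chi_jD_jp^2.
\]
The claimed inequality follows, since $\chi_*t^2\leq2\tilde\chi_ja^2+2d\chi_jD_jp^2$ by \eqref{pt}.

7) It remains to check the properties of $S_j$. In the variables $(p_{j-1},a_{1,j},\ldots,a_{K,j})$, the term $S_j'$ is a fixed quadratic form plus $w_{j-1}$ times a linear form whose coefficients are bounded uniformly in $j$. In Case II, the quadratic form is $2\rho p_{j-1}^2+s(\kappa-1)a_j^2+\rho sA_j^2$. In Case III, it is at least $2\rho p_{j-1}^2+\rho^2N_j/2$, because $2|C_ja_j|\leq A_j^2+a_j^2$, $\rho^2/6-1\geq1$, and $\kappa^2/2-s\geq1$. So it is positive definite in both cases. Since $w_{j-1}$ is bounded by \eqref{ema} and $Y_j\geq0$, the sequence $S_j$ is bounded from below. If $p_j\to0$ and $N_j\to0$, then all the variables and $Y_j$ tend to zero, and so does $S_j$.
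\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:c}
We write $\sum'$ for a sum over the $n$ coordinates. Let $\mathbf p^j$, $\mathbf t^j$, and $\mathbf a_k^j$ be the vectors with entries $p_j$, $t_j$, and $a_{k,j}$. For a family of vectors $\mathbf z=(\mathbf z_k)_{k\in\K}$, put $\|\mathbf z\|_*:=\av{\|\mathbf z_k\|^2}^{1/2}$. We prove parts 1)--4) together. Thus the inputs in \eqref{rec} and in $Q_j$ are the entries of $\g_k^j+\bxi_k^j$, where $\bxi_k^j=\mathbf0$ unless the case holds strictly. Let $\eta_j:=\|\bxi^{j-1}\|_*+\|\bxi^j\|_*$.

\begin{proof}
1) A function $F$ with a $1$-Lipschitz gradient satisfies \cite{taylor}
\[
F(\mathbf y)-F(\mathbf x)\leq\tfrac12(\nabla F(\mathbf x)+\nabla F(\mathbf y))^\top(\mathbf y-\mathbf x)+\tfrac14\|\mathbf y-\mathbf x\|^2-\tfrac14\|\nabla F(\mathbf y)-\nabla F(\mathbf x)\|^2.
\]
Indeed, it suffices to compare the quadratic lower bound on $F$ around $\mathbf y$ with the upper bound around $\mathbf x$ at the point $(\mathbf x+\mathbf y+\nabla F(\mathbf y)-\nabla F(\mathbf x))/2$. We apply this inequality to $F=-\phi$, $\mathbf x=\TH_c^{j-1}$, and $\mathbf y=\TH_c^j$. Using $\|\g^j-\g^{j-1}\|_*\leq\|\mathbf t^j\|$ to estimate the errors, we get
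\begin{equation}\label{desc}
{\sum}'Q_j\leq4(f_{j-1}-f_j)+4\eta_j\|\mathbf t^j\|+\eta_j^2.
\end{equation}
A gradient step of unit step size from $\TH_c^j$ cannot take $\phi$ above $\sup\phi$. Hence we also have
\begin{equation}\label{gb}
\|\g^j\|_*^2\leq2f_j.
\end{equation}

2) Let $\Phi_j:=4f_{j-1}+\sum'S_j$, which is bounded from below. If $\eta_j\neq0$, then $\chi_*>0$ and $4\eta_j\|\mathbf t^j\|\leq c_0\chi_*\|\mathbf t^j\|^2+4\eta_j^2/(c_0\chi_*)$. By Lemma \ref{lem:diss} and \eqref{desc}, there is a constant $c_1$ such that
\[
\Phi_{j+1}+c_0{\sum}'\chi_jD_jp_j^2\leq\Phi_j+c_1\eta_j^2.
\]
Since $\sum_j\eta_j^2<\infty$, the sequence $\Phi_j$ converges and $\sum_j\sum'\chi_jD_jp_j^2<\infty$. As $S_j$ is bounded from below, $f_j$ is bounded. By \eqref{gb}, \eqref{ema}, and \eqref{rec}, so are the gradients, the multipliers, and $\nu_j$. Thus $D_j\geq\underline D$ for some $\underline D>0$. Now \eqref{chi} and \eqref{ema} give
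\[
\chi_j\geq\max\big\{\chi_*,\ \rho\sqrt{1-\beta}\,\underline D\,|p_j|\big\}.
\]
Therefore $(\|\mathbf p^j\|)_j\in\ell^q$.

3) By the definition of $t_j$, by \eqref{rec}, and by $\alpha_k\leq1/(1+\rho)$,
\begin{equation}\label{three}
\begin{gathered}
\|\mathbf t^j\|\leq(1+d)\|\mathbf p^j\|+\|\mathbf p^{j-1}\|,\qquad
\|\mathbf a^{j+1}\|_*\leq\frac{\|\mathbf a^j\|_*}{1+\rho}+\frac{\|\mathbf t^j\|+\eta_j}{\rho},\\
\|\langle\g_k^{j-1}\rangle\|\leq\rho\|\mathbf p^j\|+\|\mathbf a^j\|_*+\eta_j.
\end{gathered}
\end{equation}
So these three sequences lie in $\ell^q$. This proves part 3), where the rate follows by summing over $J/2\leq j\leq J$. The blocks of $\Z^{j+1}-\Z^j$ are $\mathbf a_k^j-\mathbf a_k^{j+1}-\mathbf t^j$, $-\rho\mathbf a_k^{j+1}$, and $-\mathbf t^j$, which proves part 2).

Moreover, $S_j\to0$ by Lemma \ref{lem:diss}, so $f_j$ converges. The gradients and multipliers are bounded, and $\th_k^j-\th_c^{j-1}=-\mathbf a_k^j\to\mathbf0$. Hence $L(\Z^j)+\phi(\TH_c^{j-1})\to0$. This proves part 1), and with it part 4).

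4) For part 5), we use Case I, where $\rho>1$ and $\chi_*=(\rho-\bar\rho)/(\rho-1)$. By \eqref{rec} and \eqref{gb}, $\|\mathbf a^1\|_*^2\leq2f_0/\rho^2$, so $\sum'S_1=\rho\|\mathbf a^1\|_*^2\leq2f_0$. Summing \eqref{caseI} and using \eqref{desc}, we get for every $J$
\[
4f_J+4\rho\chi_*\sum_{j=1}^J{\sum}'D_jp_j^2\leq6f_0.
\]
Hence $\|\g^j\|_*^2\leq3f_0$ for all $j$. Since $\alpha_k\leq1/2$, Jensen's inequality in \eqref{ema} gives $\|\la^j\|_*^2\leq3f_0\sum_{i\geq0}2^{-i}=6f_0$. Thus $D_j\geq1/(\epsilon+\sqrt{6f_0})$. Put
\[
E:=\rho f_0(\epsilon+\sqrt{6f_0})/\chi_*,\qquad P^2:=\sum_j\|\mathbf p^j\|^2.
\]
Then $\rho^2P^2\leq3E/2$. Also $f_0\leq2E$, because $\rho\epsilon\geq1/2$. By \eqref{three}, the $\ell^2$ norms of $(\|\mathbf t^j\|)_j$ and $(\|\mathbf a^j\|_*)_j$ are at most $2\rho P$ and $2\sqrt{2f_0}+4P$. Consequently,
\[
\sum_j\|\langle\g_k^j\rangle\|^2\leq\big(5\rho P+2\sqrt{2f_0}\big)^2\leq\big(5\sqrt{3/2}+4\big)^2E\leq103E.
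\]
Undoing the normalization $l=1$ gives part 5).
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:d}
Given the gradients, \eqref{pasm} updates the coordinates independently. In each example we prescribe the gradients in the first coordinate and let $x_j$ be the resulting first coordinate of $\th_c^j$. We then build a potential that has these gradients at the iterates. By induction on $j$, PASM follows the prescribed trajectory.

\begin{proof}
If $\rho<\rho^*$, then $\rho<1/(4\epsilon)$ or $\kappa<1+1/(2\epsilon)$. Step 1) treats the first possibility, and steps 2) and 3) the second. Step 4) proves part 2).

1) Prescribe $g_{k,j}=c>0$ for all $k$ and $j$. Then $p_{k,j}=(1-\alpha_k^j)c/\rho$, $\nu_j\leq c$, and $\nu_j\to c$. Hence $t_j=x_{j-1}-x_j$ is positive and tends to $c/(\rho(c+\epsilon))$, so $x_j\to-\infty$. Define $\psi:\R\to\R$ by $\psi(0)=0$, by $\psi'(x)=[c-x]_+$ for $x\geq0$, and by
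\[
\psi'(x)=c-\min\{1,4c/t_j\}\,\min\{x-x_j,\ x_{j-1}-x\},\qquad x\in[x_j,x_{j-1}].
\]
Then $\psi'$ is $1$-Lipschitz, $|\psi'|\leq c$, $\psi'(x_j)=c$, and
\begin{equation}\label{drop}
\psi(x_{j-1})-\psi(x_j)=t_j[c-t_j/4]_+.
\end{equation}
If $\rho<1/(4\epsilon)$ and $c$ is small, then $t_j>4c$ for all large $j$. So \eqref{drop} is eventually zero, and $\psi$ is bounded. The potential $\phi(\TH):=-\sum_k\psi(\th_k[1])$ has the required properties.

2) Suppose $\kappa<1+1/(2\epsilon)$. Let $\mathbf e\in\R^K$ have entries $e_k:=\kappa/\kappa_k>0$, so that $\|\mathbf e\|^2=K$. For $c>0$, prescribe
\[
g_{k,0}=cs_ke_k/\kappa_k,\qquad g_{k,j}=(-1)^jce_k\quad(j\geq1).
\]
By \eqref{rec}, $p_{k,j}=(-1)^{j-1}ce_k/\kappa_k$ and $p_j=(-1)^{j-1}c/\kappa$ for $j\geq1$. Thus $\nu_j$ is non-decreasing and at most $c$. So $D_j$ is non-increasing, with a limit $D_\infty\geq1/(c+\epsilon)$, and
\[
x_j-x_{j-1}=(-1)^j(2+D_j)c/\kappa,\qquad j\geq2.
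\]
The intervals between $x_{j-1}$ and $x_j$, $j\geq2$, are therefore nested. Their intersection is $[x_*-R,x_*+R]$ for some $x_*$, where $R:=(1+D_\infty/2)c/\kappa$. Hence $R\leq(-1)^j(x_j-x_*)\leq R'$ for all $j\geq1$ and some finite $R'$.

Let $\Psi$ be the even function with $\Psi(0)=0$ and $\Psi'(z)=\min\{z,R,[R+R'-z]_+\}$ for $z\geq0$. It is bounded and has a $1$-Lipschitz derivative. The vectors $\mathbf e_\pm:=(\mathbf1\pm\mathbf e)/2$ are orthogonal, and $\mathbf e_\pm^\top\mathbf1=\|\mathbf e_\pm\|^2$. For $\mathbf x:=(\th_k[1])_{k\in\K}$, define
\[
F_1(\mathbf x):=\frac cR\bigg[\|\mathbf e_+\|^2\,\Psi\Big(\frac{\mathbf e_+^\top\mathbf x}{\|\mathbf e_+\|^2}-x_*\Big)-\|\mathbf e_-\|^2\,\Psi\Big(\frac{\mathbf e_-^\top\mathbf x}{\|\mathbf e_-\|^2}-x_*\Big)\bigg],
\]
omitting the second term if $\mathbf e_-=\mathbf0$. Then $F_1$ is bounded, $\|\nabla F_1\|\leq c\sqrt K$, and
\[
\nabla F_1(x_j\mathbf1)=(c/R)\Psi'(x_j-x_*)\,\mathbf e=(-1)^jc\,\mathbf e,\qquad j\geq1.
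\]
By orthogonality, $\nabla F_1$ is Lipschitz with constant $c/R$. As $c\to0$, this constant tends to $\kappa/(1+1/(2\epsilon))<1$.

3) It remains to produce the prescribed gradient at $j=0$. We use the second coordinate to keep all later iterates away from the origin. Fix $c'\in(0,1/2]$ and let $F_2:=c'\sum_k\tanh(\th_k[2])$, whose gradient is $(1/2)$-Lipschitz. Its partial derivatives in the variables $\th_k[2]$ are positive. Marking the quantities of the second coordinate by a hat, we have $\hat p_j>0$ for $j\geq1$ by \eqref{ema}. Hence
\[
\th_c^j[2]=-\hat p_j-\sum_{i=1}^j\hat w_i\leq-\hat w_1<0,\qquad j\geq1,
\]
where $\hat w_1$ does not depend on $c$. Choose a smooth $\varphi:\R^2\to\R$, supported in the open disc of radius $\hat w_1$ around the origin, with $\nabla\varphi(\mathbf0)=(1,0)$. Put
\[
F_3:=\sum_k\zeta_k\,\varphi(\th_k[1],\th_k[2]),\qquad\zeta_k:=g_{k,0}-\partial_kF_1(\mathbf0)=O(c).
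\]
The gradient of $F_3$ corrects the first coordinate at $j=0$, leaves the second unchanged, and vanishes at all later iterates. Its size and its Lipschitz constant are $O(c)$. Since $F_1$ and $F_2$ depend on different variables, the gradient of $\phi:=-(F_1+F_2+F_3)$ has Lipschitz constant at most $\max\{c/R,1/2\}+O(c)$. This is below $1$ for small $c$. The potential is bounded, and its gradient is arbitrarily small if we choose first $c'$ and then $c$ small. Finally, $|\sum_kg_{k,j}|$ is bounded away from zero. This proves part 1).

4) Let $\rho=1/(4\epsilon)$ and $\alpha:=\max_k\alpha_k<1$. Use the function of step 1) with $c=J^{-1/3}$, but set $\psi'(x)=[c-(x_J-x)]_+$ for $x\leq x_J$. Then $g_{k,j}=c$ for all $j\leq J$. For $1\leq j\leq J$, we have $t_j=O(c)$ uniformly, and
\[
t_j\geq D_jp_j\geq\frac{4\epsilon c(1-\alpha^j)}{c+\epsilon}\geq4c(1-\alpha^j-c/\epsilon).
\]
So the right-hand side of \eqref{drop} is at most $4c^2(\alpha^j+c/\epsilon)$. On each interval $[x_j,x_{j-1}]$, and on each of the two remaining half-lines, $\psi$ varies by $O(c^2)$. Therefore
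\[
f_0=\psi(0)-\inf\psi\leq4Jc^3/\epsilon+O(c^2)=O(1),
\]
which proves part 2).
\end{proof}

\end{document}
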